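\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{mathtools}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Ra}{R^{\mathrm{aug}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof that Data Augmentation and Regularization Yield Group Equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be steered towards a known symmetry by augmenting its data and penalizing the non-equivariant part of its weights. Nordenfors and Flinth showed that a strong enough penalty makes the equivariant subspace attract the gradient flow at an exponential rate. In this paper, we derive their theorem from one orthogonality relation and Taylor's formula in one variable. The proof is self-contained, closes a gap concerning uniformity in the starting point, and gives the optimal threshold for the regularization parameter.
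\end{abstract}

\section{Introduction}
When an image is rotated, its segmentation should rotate with it. Such a symmetry can be built into a network by admitting only \emph{equivariant} layers~\cite{cohen}. It can also be left for the network to learn, by training on transformed copies of the data. This is \emph{data augmentation}, for which a group-theoretic model is given in~\cite{chen}.

Nordenfors, Ohlsson and Flinth~\cite{nof} compared the two strategies. Under a compatibility condition on the architecture, they found that the augmented gradient flow preserves the space $\cE$ of equivariant weights, although it may be unstable there. Nordenfors and Flinth~\cite[Thm.~3]{nf} then added the penalty $\frac{\gamma}{2}\operatorname{dist}(A,\cE)^2$ to the risk. Their theorem says that for each $r>0$, some $\gamma$ makes all curves starting closer than $r$ to $\cE$ approach it exponentially. Their proof, which is the only one we know of, combines an energy estimate with a decoupling of the dynamics, and imports two results on the gradient and the Hessian of the augmented risk from~\cite{nof}.

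Here we prove the theorem directly from the definitions, by restricting the risk to the segment that joins the current weights to the nearest point of $\cE$. By symmetry, the slope is zero at the end lying in $\cE$. Taylor's formula then bounds the slope at the other end, and that slope determines how fast the distance to $\cE$ changes. The decoupling, the result on the Hessian and the energy bound on the distance all become unnecessary. The resulting condition on $\gamma$ is explicit, and we show by example that it cannot be improved.

The tools we use are classical. That an invariant function has a symmetric gradient at a symmetric point is the observation behind Palais' principle of symmetric criticality~\cite{palais}. Convergence to an invariant subspace through contraction in the normal directions is treated by Pham and Slotine~\cite{pham}, and for symmetric systems by Russo and Slotine~\cite{russo}. In learning theory, Ziyin~\cite{ziyin} combines a mirror symmetry with a lower bound on the Hessian to show that strong weight decay makes all minima symmetric. The penalty itself is suggested in~\cite{elesedy} and developed further in~\cite{berndt}. Our proof invokes none of these results.

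\section{Background}
We work in the setting of~\cite{nof,nf}. Throughout, $G$ is a compact group, and $\mu$ is its Haar probability measure, which is preserved by the translations $h\mapsto gh$. All vector spaces are finite-dimensional and Euclidean.

\begin{definition}
An \emph{orthogonal representation} of $G$ on $V$ is a continuous homomorphism $\rho:G\to\mathrm{O}(V)$. We abbreviate $\rho(g)v$ to $gv$. A map $f$ between two spaces carrying representations is \emph{equivariant} if $f(gv)=gf(v)$ for all $g$ and $v$.
\end{definition}

\subsection{The network model}
Fix spaces $V_0,\dots,V_L$ with orthogonal representations $\rho_i$, and equivariant non-linearities $\nu_i:V_i\to V_i$. A tuple $A$ of linear maps $A_i:V_{i-1}\to V_i$ determines the network
$$
\Phi_A=\nu_L\circ A_L\circ\dots\circ\nu_1\circ A_1 .
$$
The space $\cH$ of all such tuples, with the Frobenius inner product, carries the orthogonal representation
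$$
(gA)_i=\rho_i(g)A_i\rho_{i-1}(g)^{-1}.
$$
Its fixed points are the tuples of equivariant layers, and they form a subspace $\cH_G$.

An architecture is an affine subspace $\cL\subseteq\cH$. Its \emph{equivariant subspace} is $\cE=\cL\cap\cH_G$, which is assumed to be non-empty. The tangent spaces thus satisfy $\T\cE=\T\cL\cap\cH_G$. We write $\T\cE^\perp$ for the orthogonal complement of $\T\cE$ in $\T\cL$,\footnote{This follows \cite[Fig.~1]{nf}. Taking the complement in $\cH$ would change the penalty by a constant on $\cL$, which leaves the gradient flow on $\cL$ unchanged, and would only strengthen assumption (ii) below.} and $\Pi_G$, $\Pi_\cL$, $\Pi_{\cE^\perp}$ for the orthogonal projections onto $\cH_G$, $\T\cL$, $\T\cE^\perp$.

\subsection{Regularized dynamics}
Given a loss $\ell:V_L\times V_L\to\mathbb{R}$ and data $(x,y)\sim\mathcal{D}$, the \emph{augmented risk} is
$$
\Ra(A)=\int_G\mathbb{E}_{\mathcal D}\big[\ell(\Phi_A(hx),hy)\big]\,d\mu(h).
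$$
As in~\cite{nf}, it is taken to be three times differentiable. Training is modelled by the gradient flow on $\cL$ of $S(A)=\Ra(A)+\frac\gamma2\norm{\Pi_{\cE^\perp}A}^2$, that is,
\begin{equation}\label{eq:flow}
\dot A=-\Pi_\cL\nabla\Ra(A)-\gamma\Pi_{\cE^\perp}A,\qquad A(0)\in\cL .
\end{equation}
We keep the two structural assumptions of~\cite{nf}.
\begin{enumerate}[(a)]
\item \emph{Invariant loss:} $\ell(gu,gv)=\ell(u,v)$ for all $g\in G$ and $u,v\in V_L$.
\item \emph{Compatibility:} $\Pi_\cL\Pi_G=\Pi_G\Pi_\cL$.
\end{enumerate}
Note that $\cL$ is not required to be invariant under $G$.

\section{On the Attraction to the Equivariant Subspace}
The analytic assumptions are also those of~\cite{nf}. For some constants $\sigma\in\mathbb{R}$ and $M\geq0$, they read as follows.
\begin{enumerate}[(i)]
\item $\Ra\geq0$ on $\cL$.
\item $\langle(\Ra)''(X)Y,Y\rangle\geq\sigma\norm{Y}^2$ for $X\in\cE$, $Y\in\T\cE^\perp$.
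\item The trilinear form $(\Ra)'''(A)$ has norm at most $M$ for all $A\in\cL$.
\end{enumerate}

The group enters the argument only through the following relation.

\begin{fact}\label{fact}
Assume (a) and (b). If $X\in\cE$, then both $X$ and $\nabla\Ra(X)$ are orthogonal to $\T\cE^\perp$.
\end{fact}
\begin{proof}
Each layer satisfies $\nu_i((gA)_i\,gv)=g\,\nu_i(A_iv)$, so $\Phi_{gA}(gx)=g\Phi_A(x)$. Substituting $gh$ for $h$ and using (a), we get
$$
\Ra(gA)=\int_G\mathbb{E}_{\mathcal D}\big[\ell(g\Phi_A(hx),ghy)\big]d\mu(h)=\Ra(A).
$$
Differentiating this at the fixed point $A=X$ gives $g^{-1}\nabla\Ra(X)=\nabla\Ra(X)$ for all $g$. Hence $\nabla\Ra(X)$, like $X$, lies in $\cH_G$. For any $B\in\cH_G$, (b) gives $\Pi_\cL B=\Pi_G\Pi_\cL B\in\T\cL\cap\cH_G=\T\cE$, and therefore $\langle B,Y\rangle=\langle\Pi_\cL B,Y\rangle=0$ for all $Y\in\T\cE^\perp$.
\end{proof}

We now state \cite[Thm.~3]{nf}, with explicit constants.

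\begin{theorem}[Exponential attraction to $\cE$]\label{thm}
Assume (a), (b) and (i)--(iii). Let $r>0$, and let $\gamma\geq 0$ be so large that
$$
\lambda\coloneqq\gamma+\sigma-\tfrac12Mr>0 .
$$
Then every solution of \eqref{eq:flow} with $\operatorname{dist}(A(0),\cE)<r$ satisfies
$$
\operatorname{dist}(A(t),\cE)\leq e^{-\lambda t}\operatorname{dist}(A(0),\cE),\qquad t\geq0 .
$$
\end{theorem}
\begin{proof}
Write $A=X+Y$ with $X\in\cE$ and $Y\in\T\cE^\perp$, so that $\norm{Y}=\operatorname{dist}(A,\cE)$, and put $\varphi(s)=\Ra(X+sY)$. By Fact~\ref{fact}, $Y=\Pi_{\cE^\perp}A$ and $\varphi'(0)=0$. Taylor's formula, (ii) and (iii) give, for some $\xi\in(0,1)$,
$$
\varphi'(1)=\varphi''(0)+\tfrac12\varphi'''(\xi)\geq\sigma\norm{Y}^2-\tfrac12M\norm{Y}^3 .
$$
Since $\varphi'(1)=\langle\nabla\Ra(A),Y\rangle$ and $Y\in\T\cL$, taking the inner product of \eqref{eq:flow} with $Y$ shows that
\begin{equation}\label{eq:key}
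\frac12\frac{d}{dt}\norm{Y}^2=\langle\dot A,Y\rangle=-\varphi'(1)-\gamma\norm{Y}^2\leq-\lambda\norm{Y}^2
\end{equation}
whenever $\norm{Y}\leq r$. Now $\norm{Y}$ starts below $r$, and there is no first time at which it equals $r$, because up to that time it would be non-increasing. So \eqref{eq:key} holds at all times, and $e^{2\lambda t}\norm{Y}^2$ is non-increasing.
\end{proof}

\begin{remark}
The proof did not use (i). That assumption serves only to make solutions exist for all $t\geq0$, a point left implicit in~\cite{nf}. The reason is the usual one for gradient flows. The vector field in \eqref{eq:flow} is $C^1$, and $S\geq0$ gives
$$
\int_0^t\norm{\dot A}^2\,d\tau=S(A(0))-S(A(t))\leq S(A(0)).
$$
By the Cauchy--Schwarz inequality, $\norm{A(t)-A(0)}^2\leq t\,S(A(0))$, so no solution escapes in finite time.
\end{remark}

\begin{remark}
Let us compare with the proof in~\cite{nf}, which also ends in a differential inequality for $\norm{Y}^2$. It reaches that inequality by expanding the whole vector field around $X$, with the help of three ingredients.

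The first, Fact~A of~\cite{nf}, identifies the projected gradients of the augmented and the non-augmented risk on $\cE$. It is proved in~\cite{nof} by writing $\Ra$ as an average of the non-augmented risk, differentiating under the integral, and recognizing $\Pi_G$ as a Haar integral. Our Fact~\ref{fact} retains only the orthogonality that this implies. We share the identity $\Phi_{gA}(gx)=g\Phi_A(x)$ with~\cite{nof}, but need none of those three steps.

The second, Fact~B of~\cite{nf}, says that the projected Hessian preserves $\T\cE^\perp$. It is used to decouple the equations for $X$ and $Y$. We need no substitute for it, since \eqref{eq:key} involves only derivatives in the direction $Y$.

The third is the energy bound
$$
\norm{Y}^2\leq\alpha\coloneqq\tfrac2\gamma\Ra(A(0))+\norm{Y(0)}^2,
$$
which leads to the condition $\gamma>C\sqrt\alpha-\sigma$, with $C$ coming from (iii). The last step in~\cite{nf} treats $\alpha$ as depending on the starting point only through $\norm{Y(0)}$. However, (i)--(iii) allow $\Ra$ to be unbounded on $\cE$, so the $\gamma$ obtained in this way also depends on the initial risk. In our proof, \eqref{eq:key} itself keeps $\norm{Y}$ below $r$. One value of $\gamma$ therefore serves all starting points closer than $r$ to $\cE$, as the statement in~\cite{nf} asserts.
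\end{remark}

\section{Trying Smaller Values of $\gamma$}
Theorem~\ref{thm} asks for $\gamma>\frac12Mr-\sigma$. We check on a network with a single weight that this threshold is optimal. Fix $\sigma\in\mathbb{R}$, $M>0$, $r>0$ and $0\leq\gamma<\frac12Mr-\sigma$.

\paragraph{Description of the example}
Let $G=\{\pm1\}$ act trivially on $V_0=\mathbb{R}$ and by multiplication on $V_1=\mathbb{R}$. Take $\Phi_a(x)=ax$ and $\cL=\cH=\mathbb{R}$, so that $\cE=\{0\}$ and (b) holds. We use the single data point $(x,y)=(1,0)$ and the loss $\ell(u,v)=f(u-v)$, where $f$ is even. Then (a) holds and $\Ra=f$.

To construct $f$, choose $b<r$ close to $r$ and then $\varepsilon\in(0,b)$ small, so that
$$
(\gamma+\sigma)b<\tfrac12M(b-\varepsilon)^2 .
$$
Let $\psi:\mathbb{R}\to[-1,1]$ be continuous and odd, with $\psi\geq0$ on $[0,\varepsilon]$, $\psi=1$ on $[\varepsilon,b]$ and $\psi=-1$ on $[r,\infty)$. Define $f$, up to a constant, by
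$$
f'''=-M\psi,\qquad f''(0)=\sigma,\qquad f'(0)=0 .
$$
This function is even and satisfies (ii) and (iii). It tends to $+\infty$ as $|a|\to\infty$, so the constant can be chosen to give (i).

\paragraph{Outcome}
At the point $b$, we have
\begin{align*}
S'(b)&=(\gamma+\sigma)b-M\int_0^b(b-s)\psi(s)\,ds\\
&\leq(\gamma+\sigma)b-\tfrac12M(b-\varepsilon)^2<0 .
\end{align*}
The solution of $\dot a=-S'(a)$ that starts at $b$ therefore never goes below $b$. It starts closer than $r$ to $\cE$, but does not converge to $\cE$.

In the borderline case $\gamma=\frac12Mr-\sigma$ with $M>0$, there is no such example. Each curve starting closer than $r$ to $\cE$ still converges exponentially, by Theorem~\ref{thm} applied with a slightly smaller radius.

\section{Conclusion}
We have shown that the attractor theorem of Nordenfors and Flinth reduces to an estimate for a function of one variable. Augmentation makes its first derivative vanish on $\cE$, the hypotheses control the next two, and the penalty outweighs them once $\gamma>\frac12Mr-\sigma$. No smaller threshold works under the same hypotheses.

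Like the original, the proof concerns gradient flow with exact augmentation. With randomly sampled augmentations, $\varphi'(0)$ vanishes only in expectation, and it would be interesting to see what the same estimate gives for SGD.

\end{document}
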